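# The Smallest Nonlinearity That a Curvature Penalty Can Identify in Additive Models

Claude

*Autonomous unpublished manuscript*

**Summary.** Penalizing the norm of the second derivative allows a single least squares fit to estimate an additive model and to decide which components are linear. We ask how small a departure from linearity such a fit can recognize while remaining accurate. We assume Gaussian errors, second derivatives bounded in $L_2$, and a fixed number of covariates whose density is bounded above and below and has Lipschitz bivariate margins. We consider global minimizers over splines with equally spaced knots. The penalty may be any function of the empirical norms and the curvatures that is nondecreasing in the latter and is not tuned on the responses. Among such estimators with error of order $\delta$, where $n^{-2/5}\le\delta\le n^{-7/18}$, the smallest uniformly identifiable nonlinearity has exact order $n^{-9/8}\delta^{-7/4}$. Estimation at the optimal rate therefore permits identification down to $n^{-17/40}$, but not down to the minimax threshold $n^{-4/9}$. A modified penalty attains both optimal rates in one step and has the oracle property for the slopes.

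**Key words:** Minimax separation rate; Oracle property; Partially linear additive model; Roughness penalty; Structure identification.

## 1. Introduction

A partially linear additive model requires a decision about each covariate: it may be absent, enter linearly, or enter nonlinearly. Lian, Chen, and Yang (2012) proposed making these decisions inside the fit, with one penalty on the norm $\|g_j\|$ of each spline component and another on its curvature $\|g_j''\|$. Related procedures were developed by Zhang, Cheng, and Liu (2011), Huang, Wei, and Ma (2012), Lian, Liang, and Ruppert (2015), and Li, Wang, and Nettleton (2019). The usual guarantee is that the structure is recovered when the nonlinear components are fixed, or sufficiently far from linear.

The curvature penalty has two jobs in such a procedure. It decides whether a component is linear, and it governs how the component is smoothed if it is not. For twice differentiable functions, the best estimation error is $n^{-2/5}$ (Stone, 1982), while a test can detect nonlinearity as small as $n^{-4/9}$ (Ingster and Suslina, 2003). Can one curvature-penalized fit do both? Particular spline tests reach the second rate by undersmoothing (Shang and Cheng, 2013). That does not settle the question, because a nonconvex penalty implicitly chooses the amount of smoothing from the data and may treat weak and strong signals differently.

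In this article we show that the answer is no, and we determine the exact trade-off under the assumptions of Section 2.4. The lower bound allows an arbitrary nondecreasing penalty on the curvature, combined in any way with a penalty on the empirical norm, and any number of equally spaced knots. It concerns global minimizers whose penalty does not depend on the responses. Any such estimator with error of order $n^{-2/5}$ fails to identify some nonlinearities of order $n^{-17/40}$. An explicit penalty attains this threshold, so the structure can be identified below the estimation error. We then show that the obstruction comes from the way curvature weights high frequencies. After those weights are changed, a single penalized fit attains both optimal rates.

Section 2 defines the estimators and states the results. Section 3 applies the lower bound to existing penalties, and Section 4 discusses the closest earlier work. The proofs are in the Appendix.

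## 2. Methodology

### 2.1 Spline Estimators

We observe independent copies $(Y_i,X_i)$ from the model

$$Y_i=\mu+\sum_{j=1}^p f_j(X_{ij})+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with $X_i\in[0,1]^p$. Components that differ by a constant are regarded as equal. We write $\langle\cdot,\cdot\rangle_n$ for empirical covariance and $\|\cdot\|_n$ for empirical standard deviation, which removes the intercept. The symbol $\|\cdot\|$ denotes the $L_2[0,1]$, Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. For a component $g$, the norm $\|g\|$ is computed from the version with $\int g=0$.

The *nonlinearity* of $g$ is its $L_2[0,1]$ distance from the linear functions. The *structure* of $f=(f_1,\dots,f_p)$ records whether each component is zero, nonzero linear, or nonlinear.

Let $S_K$ be the space of splines of a fixed order $q\ge3$ on $K$ equal subintervals. Let $S_\infty$ be the Sobolev space of functions with $\|g''\|<\infty$. We study measurable global minimizers $\hat f$, over $g_1,\dots,g_p\in S_K$, of

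$$Q(g;Y)=\Big\|Y-\sum_j g_j\Big\|_n^2+\operatorname{Pen}(g_1,\dots,g_p).\tag{2}$$

The penalty takes values in $[0,\infty]$ and is not identically infinite. It may depend on $n$, the model constants and the covariates, but not on the responses.

**Definition.** The estimator is of *curvature type* if the following holds with probability tending to one. For every $a\ge1/2$, the restriction of $g\mapsto\operatorname{Pen}(g,0,\dots,0)$ to $\{g\in S_K:\|g\|_n=a\}$ is a nondecreasing function of $\|g''\|$.

No convexity, continuity or separability is required, and $K=K_n\le\infty$ is arbitrary.

### 2.2 Two Explicit Penalties

Take cubic splines with $K=\lceil n^{1/3}\rceil$. For covariate $j$, let $\phi_{j0},\dots,\phi_{jD}$ be the basis of Demmler and Reinsch (1975), defined by

$$\langle\phi_{jr},\phi_{jr'}\rangle_n=I(r=r'),\qquad \int\phi_{jr}''\phi_{jr'}''=\xi_{jr}I(r=r').$$

Here $\phi_{j0}$ is linear and $0=\xi_{j0}<\xi_{j1}\le\dots\le\xi_{jD}$. Given weights $\lambda_{jr}\ge0$ and a number $L\ge1$, put

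$$w_{jr}=\frac1{1+\lambda_{jr}},\qquad t_j=\sum_{r\ge1}w_{jr}+L\Big(\sum_{r\ge1}w_{jr}^2\Big)^{1/2}.$$

With $\sigma^2$ denoting the error variance, define

$$\operatorname{Pen}(g)=\sum_{j=1}^p\Big[\sum_{r\ge1}\lambda_{jr}\langle g_j,\phi_{jr}\rangle_n^2+\frac{\sigma^2}{n}\big\{(1+L)I(g_j\ne0)+t_jI(g_j''\ne0)\big\}\Big].\tag{3}$$

Our first choice of weights is

$$\lambda_{jr}=k^{-4}\xi_{jr},\qquad n^{1/5}\le k\le n^{2/9}.\tag{4}$$

The quadratic term in (3) is then $k^{-4}\|g_j''\|^2$, so the estimator is of curvature type. The parameter $k$ gives the order of its effective degrees of freedom.

Our second choice is

$$\lambda_{jr}=\min\big\{n^{-4/5}\xi_{jr},\ n^{1/90}(1+n^{-8/9}\xi_{jr})\big\}.\tag{5}$$

At low frequencies this agrees with (4) for $k=n^{1/5}$. It also lets through a small fraction of every frequency up to $n^{2/9}$, without changing the order of the variance.

### 2.3 Computation and Tuning

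For a given structure, minimizing (2) with penalty (3) is a ridge regression. The global minimum is found by comparing $3^p$ closed-form values.

The jump $t_j$ is the approximate gain from fitting pure noise, plus a multiple of the standard deviation of that gain. The parameter $L$ controls the error probability and may tend to infinity arbitrarily slowly. We treat $\sigma$ as known.

### 2.4 Asymptotic Results

We use the following assumptions.

(A1) The dimension $p$ is fixed, and $X$ has a density on $[0,1]^p$ bounded above and below by positive constants.

(A2) The errors are independent $N(0,\sigma^2)$ variables, independent of the covariates, with $\sigma>0$ fixed.

(A3) $\|f_j''\|\le R$ for every $j$, where $R>0$ is fixed.

(A4) The bivariate marginal densities of $X$ are Lipschitz.

Call $f$ *$(\rho,\beta)$-separated* if every nonlinear component has nonlinearity at least $\rho$ and every nonzero linear component has absolute slope at least $\beta$. For $n^{1/5}\le k\le n^{2/9}$, define

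$$\rho_k=(nk^{7/2})^{-1/4}.$$

Let $\ell(x)=(x-1/2)/\operatorname{sd}(X_{11})$.

**Theorem 1 (Lower Bound).** *Assume (A1) and (A2), and let $n^{1/5}\le k\le n^{2/9}$. For every $R,B>0$ and $\eta\in(0,1)$ there are $c>0$ and functions $h_n$, with $\|h_n''\|\le R$ and nonlinearity at least $c\rho_k$, having the following property. Let $P_0$ and $P_1$ correspond to $f=(\ell,0,\dots,0)$ and $f=(\ell+h_n,0,\dots,0)$. Every estimator of curvature type satisfies*

$$\limsup_{n\to\infty}\Big[P_0(\text{correct structure})+P_1\big(\text{correct structure and }\|\hat f_1-f_1\|_n^2\le Bk/n\big)\Big]\le1+\eta .$$

An accurate estimator therefore does hardly better than guessing between these two models. The same pair of models works for all penalties. The next result shows that the bound is attained.

**Theorem 2.** *Assume (A1)–(A4), and use penalty (3) with weights (4). There is a constant $C$ such that, for any sequence $L\ge1$, the following statements hold with probability at least $1-C/L-o(1)$, uniformly in $f$.*

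*(a) $\|\hat f_j-f_j\|^2+\|\hat f_j-f_j\|_n^2\le CLk/n$ for all $j$.*

*(b) If $f$ is $(C\sqrt L\,\rho_k,\ C\sqrt{L/n})$-separated, then $\hat f$ has the correct structure.*

With $\delta=(k/n)^{1/2}$ we have $\rho_k=n^{-9/8}\delta^{-7/4}$. Theorems 1 and 2 thus determine the trade-off up to constants, at any fixed error probability below $1/2$. Changing the weights removes it.

**Theorem 3.** *Assume (A1)–(A4), and use penalty (3) with weights (5). The conclusions of Theorem 2 hold with $CLn^{-4/5}$ as the bound in (a), and with $n^{-4/9}$ in place of $\rho_k$ in (b).*

For the last result, let $\beta_0$ be the vector of slopes of the nonzero linear components. Project their covariates on the additive functions, including constants, of the covariates with nonlinear components. Let $\Sigma$ be the covariance matrix of the residuals.

**Theorem 4 (Asymptotic Normality).** *Assume (A1)–(A4), with $f$ fixed, $L\to\infty$ and $L=O(\log n)$. For penalty (3) with either (4) or (5), the structure is correct with probability tending to one, and $\sqrt n(\hat\beta-\beta_0)\to N(0,\sigma^2\Sigma^{-1})$ in distribution.*

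**Table 1.** *Worst-case orders under (A1)–(A4).*

| Estimator | Estimation error | Identifiable nonlinearity |
|---|---|---|
| Best of curvature type, subject to optimal estimation | $n^{-2/5}$ | $n^{-17/40}$ |
| Best of curvature type, subject to optimal identification | $n^{-7/18}$ | $n^{-4/9}$ |
| Penalty (3) with weights (5) | $n^{-2/5}$ | $n^{-4/9}$ |

*Remark 1.* No procedure improves either entry in the last row. The first is the bound of Stone (1982). The second is Ingster's bound, whose short proof for our design follows the proof of Theorem 1. The threshold $n^{-1/2}$ for slopes is already necessary in a linear model.

*Remark 2.* The exponent has a simple interpretation. An oscillation of frequency $m>k$ and bounded curvature has size $m^{-2}$. A smoothing spline gives it weight about $(k/m)^4$, so it lowers the penalized sum of squares by about $nk^4m^{-8}$. The noise in that quantity has order $\sqrt k$. The two balance at $m^{-2}=\rho_k$.

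## 3. Examples

### 3.1 Penalties of Curvature Type

Theorem 1 covers every penalty of the form $\sum_jP_j(\|g_j\|_n,\|g_j''\|)$ with $P_j$ nondecreasing in its second argument. Examples are:

- the penalty $\lambda_1(\|g_j\|_n^2+\lambda_2\|g_j''\|^2)^{1/2}$ of Meier, van de Geer, and Bühlmann (2009);
- the penalty $\lambda_1\|g_j\|_n+\lambda_2\|g_j''\|$, a case of Tan and Zhang (2019);
- any sum of SCAD, bridge, minimax concave or $\ell_0$ penalties on these two norms, with or without a constraint $\|g_j''\|\le R$.

### 3.2 The Double SCAD Estimator

Lian et al. (2012) use $p_{\lambda_1}(\|g_j\|)+p_{\lambda_2}(K^{-2}\|g_j''\|)$, where $p_\lambda$ is the SCAD function of Fan and Li (2001). Suppose the tuning sequences are deterministic, $\lambda_1\to0$ and $K=o(\sqrt n)$. By inequality (7) in the Appendix, with probability tending to one, $\|g\|_n\ge1/2$ implies $\|g\|\ge c$ on $S_K$. The first penalty is constant there. Theorem 1 therefore applies for every $\lambda_2$, with or without the factor $K^{-2}$.

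With that factor present, the tuning condition in their Theorem 2 is not sufficient for consistent identification. Take $p=1$, $f_1=\ell$, $K\asymp n^{1/5}$ and $\lambda_1=\lambda_2=n^{-1/5}$. These choices satisfy their conditions with smoothness two.

Both penalties tend to zero uniformly, so $\|\hat f_1\|_n\to1$ in probability and the first penalty is constant near $\hat f_1$. A linear minimizer must then be the least squares line. Let $u$ be the residual of $x^2$ after empirical regression on $x$. Optimality in the directions $\pm u$ requires

$$|\langle\varepsilon,u\rangle_n|\le\lambda_2K^{-2}=o(n^{-1/2}),$$

and this event has probability tending to zero. Their proof takes the positive eigenvalues of the curvature matrix to be of one order, whereas they range over a factor of order $K^4$. Our results do not use that theorem.

## 4. Conclusion

Under (A1)–(A4), no estimator of curvature type is rate optimal for both estimation and structure identification, but penalty (3) with weights (5) is. The gap between $n^{-17/40}$ and $n^{-4/9}$ is only $n^{7/360}$, and we make no claim about performance at moderate sample sizes.

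The closest results concern smoothing spline tests with one covariate. Shang and Cheng (2013) and Yang, Shang, and Cheng (2017) attain the minimax testing rate with $k\asymp n^{2/9}$. In our notation, the separation bound in the latter paper has leading terms $k^{-2}+k^{1/4}n^{-1/2}$, which gives $n^{-2/5}$ at the value of $k$ that is optimal for estimation. Theorem 2 reaches $n^{-17/40}$ at that value, in an additive model with dependent covariates. Theorem 1 shows that no change in the shape of the curvature penalty does better. We know of no earlier lower bound for this class of estimators.

Some ingredients are familiar. Setting a penalty at the expected gain from noise is the idea behind the minimal penalties of Birgé and Massart (2007). Group $\ell_0$ penalties with shrinkage were applied to semiparametric additive models by Thompson and Vahid (2021). Our question also resembles the conflict between selection and estimation found by Yang (2005). That conflict holds for all consistent selection rules, whereas the present one can be avoided.

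Theorem 1 does not cover local minimizers or tuning on the responses, such as adaptive weights or BIC. Some restriction on tuning is needed, because an unrestricted rule could encode the outcome of a separate test. Adaptation to unknown smoothness is not considered here.

## References

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields* **138**, 33–73.

Demmler, A. and Reinsch, C. (1975). Oscillation matrices with spline smoothing. *Numerische Mathematik* **24**, 375–382.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96**, 1348–1360.

Huang, J., Wei, F., and Ma, S. (2012). Semiparametric regression pursuit. *Statistica Sinica* **22**, 1403–1426.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

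Li, X., Wang, L., and Nettleton, D. (2019). Sparse model identification and learning for ultra-high-dimensional additive partially linear models. *Journal of Multivariate Analysis* **173**, 204–228.

Lian, H., Chen, X., and Yang, J.-Y. (2012). Identification of partially linear structure in additive models with an application to gene expression prediction from sequences. *Biometrics* **68**, 437–445.

Lian, H., Liang, H., and Ruppert, D. (2015). Separation of covariates into nonparametric and parametric parts in high-dimensional partially linear additive models. *Statistica Sinica* **25**, 591–607.

Meier, L., van de Geer, S., and Bühlmann, P. (2009). High-dimensional additive modeling. *Annals of Statistics* **37**, 3779–3821.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Annals of Statistics* **41**, 2608–2638.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* **10**, 1040–1053.

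Tan, Z. and Zhang, C.-H. (2019). Doubly penalized estimation in additive regression with high-dimensional data. *Annals of Statistics* **47**, 2567–2600.

Thompson, R. and Vahid, F. (2021). Group selection and shrinkage: Structured sparsity for semiparametric additive models. arXiv:2105.12081.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika* **92**, 937–950.

Yang, Y., Shang, Z., and Cheng, G. (2017). Non-asymptotic theory for nonparametric testing. arXiv:1702.01330.

Zhang, H. H., Cheng, G., and Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery for partially linear models. *Journal of the American Statistical Association* **106**, 1099–1112.

## Appendix

The positive constants $c$ and $C$ may change from line to line, and $n$ is taken large.

Let $\Delta_n$ be the largest Kolmogorov distance between the empirical and true marginal distributions of the covariates. Since $\Delta_n=O_p(n^{-1/2})$, we may work on the event $\Delta_n\le n^{-1/2}\log n$. Integration by parts bounds the difference between the empirical and true means of a function $u$ of one covariate by $\Delta_n\int|u'|$. Applying this to $g$, $u$ and $gu$ gives, for functions of the same covariate,

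$$|\langle g,u\rangle_n-\operatorname{Cov}(g,u)|\le C\Delta_n(\|g\|\|u'\|+\|g'\|\|u\|)+\Delta_n^2\|g'\|\|u'\|.\tag{6}$$

If a spline $g$ has knot spacings at least $1/(2r)$, Markov's inequality for polynomials gives $\|g'\|\le Cr\|g\|$ and $\|g''\|\le Cr^2\|g\|$. When $r\Delta_n\to0$, it follows that, uniformly over such splines,

$$\|g\|_n^2=\{1+o(1)\}\operatorname{Var}(g)\asymp\|g\|^2.\tag{7}$$

For very large $K$, the space $S_K$ may contain nonzero functions with $\|g\|_n=0$. We then take the Demmler–Reinsch basis in their orthogonal complement under $\langle g,u\rangle_n+\int g''u''$. In all cases,

$$\|g\|_n^2=\sum_r\langle g,\phi_{jr}\rangle_n^2,\qquad\|g''\|^2\ge\sum_r\xi_{jr}\langle g,\phi_{jr}\rangle_n^2,$$

with equality in the second relation on the span of the basis.

**Lemma 1.** *For every $K\le\infty$, we have $1\le\xi_{jr}\le Cr^4$ when $1\le r\le\min(D,n^{1/4})$. If $K=\lceil n^{1/3}\rceil$, then also $\xi_{jr}\ge cr^4$ for all $r$.*

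*Proof.* Any $u$ is a linear function plus $\tilde u(x)=\int_0^1(x-t)_+u''(t)\,dt$, and $\sup|\tilde u|\le\|u''\|$. If $\langle u,\phi_{j0}\rangle_n=0$, then $\|u\|_n\le\|\tilde u\|_n\le\|u''\|$. Hence $\xi_{j1}\ge1$.

For the upper bound, use all of $S_K$ if $K\le2r$. Otherwise use the subspace with knots $\lfloor vK/r\rfloor/K$ for $0\le v\le r$, or $v/r$ if $K=\infty$. This space has dimension at least $r+1$ modulo constants, and its knot spacings are at least $1/(2r)$. By (7), its elements satisfy $\|g''\|^2\le Cr^4\|g\|_n^2$. The min–max principle gives the bound.

Finally, the functions that take a common value at all points $v/r$ form a subspace of codimension at most $r$. On this subspace $\|g\|\le r^{-2}\|g''\|$. Apply (7) and the min–max principle again. ∎

### Proof of Theorem 1

We couple the alternative to data whose law is close to the null. On the coupled data, the fit obtained under the alternative will beat every linear fit. Constants may depend on $B$ and $\eta$, but not on the large constant $A\ge1$ chosen at the end. We drop the covariate index $j=1$.

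*Step 1: the alternative.* Put $m=\lceil A(nk^{7/2})^{1/8}\rceil$. Then $m\ge k$ and, for large $n$, $m^4\le n$.

Fix three smooth functions of unit $L_2$ norm with disjoint supports in $(0,1)$. For each of the $m$ equal cells of $[0,1]$, rescale their arguments to that cell. Choose a combination $\psi_v$ of the three, with coefficient vector of unit length, such that

$$E\psi_v(X_{11})=E\{X_{11}\psi_v(X_{11})\}=0.$$

Set $h=c_0m^{-2}\sum_v\psi_v$, with $c_0$ small enough that $\|h''\|\le R$. Under the design distribution, $h$ is orthogonal to the linear functions. By (A1), its nonlinearity is at least $cm^{-2}\ge cA^{-2}\rho_k$. Also $\sup|h|\le Cm^{-2}$.

Write $a_r=\sqrt n\langle h,\phi_r\rangle_n$ and $N^2=\sum_{r\ge1}a_r^2/\xi_r$. Then

$$\sum_r a_r^2\le Cnm^{-4}\le Ck.\tag{8}$$

Only the cell containing $t$ contributes to the covariance of $h(X_{11})$ and $(X_{11}-t)_+$, so this covariance is $O(m^{-4})$. Therefore, uniformly in $t\in[0,1]$,

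$$E\langle h,(\cdot-t)_+\rangle_n^2\le C(m^{-8}+m^{-4}/n)\le Cm^{-8}.$$

If $\langle u,\phi_0\rangle_n=0$ and $\|u''\|\le1$, the representation used in Lemma 1 gives

$$|\langle h,u\rangle_n|\le\Big\{\int_0^1\langle h,(\cdot-t)_+\rangle_n^2\,dt\Big\}^{1/2}+|\langle h,\phi_0\rangle_n|.$$

Take $u$ proportional to $\sum_{r\ge1}a_r\phi_r/\xi_r$, and control the last term using $t=0$. By Markov's inequality, with probability at least $1-\eta/4-o(1)$ the design satisfies $0.9\le\|\ell\|_n\le1.1$ and

$$N^2+a_0^2\le Cnm^{-8}\le CA^{-8}k^{-7/2}.\tag{9}$$

*Step 2: the noise.* Given the design, the variables $e_r=\sqrt n\langle\varepsilon,\phi_r\rangle_n$ are independent $N(0,\sigma^2)$. With conditional probability at least $1-\eta/4$, we have $|e_0|\le C$ and, for all $1\le s\le D$,

$$\sum_{r=1}^se_r^2\ge cs,\qquad\Big|\sum_{r=1}^s\frac{a_re_r}{\sqrt{\xi_r}}\Big|\le CN.\tag{10}$$

The first bound follows by summing the Chernoff bounds $P(\chi_s^2\le cs)\le(\mathrm ec)^{s/2}$ for small $c$. The second is Kolmogorov's maximal inequality.

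Work on these events. Suppose that, for the data $Y=\mu+\ell+h+\varepsilon$, the estimator is $(\hat g,0,\dots,0)$ with $\|\hat g''\|>0$ and $n\|\hat g-\ell-h\|_n^2\le Bk$.

*Step 3: the form of the fit.* Put $y_r=\sqrt n\langle Y,\phi_r\rangle_n$ and $b_r=\sqrt n\langle\hat g,\phi_r\rangle_n$, with $\phi_0=\ell/\|\ell\|_n$. For $r\ge1$ we have $y_r=a_r+e_r$. Both $y_0$ and $b_0$ equal $\sqrt n\|\ell\|_n+O(\sqrt k)$. In particular, $\|\hat g\|_n\ge1/2$.

Because the estimator is of curvature type, $b$ maximizes $y^Tx$ subject to

$$\|x\|=\|b\|,\qquad\sum_r\xi_rx_r^2\le n\|\hat g''\|^2.$$

Since $y_0\ne0$ and $\xi_0=0$, relaxing the equality to $\|x\|\le\|b\|$ does not change the maximum. The relaxed problem is convex and strictly feasible at zero. Its optimality conditions give $y_r=(\nu+\nu'\xi_r)b_r$ with $\nu,\nu'\ge0$, and $\nu=y_0/b_0\in[1/2,2]$. Thus, for some data-dependent $\gamma\ge0$,

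$$b_r=w_ry_r/\nu,\qquad w_r=(1+\gamma\xi_r)^{-1}.$$

*Step 4: consequences of accuracy.* From now on, sums run over $r\ge1$. Define

$$\Omega=\max_{r\ge1}w_r\xi_r\le\min(\gamma^{-1},\xi_D).$$

Accuracy gives $\sum(b_r-a_r)^2\le Bk$. Together with (8), this yields $\sum w_r^2e_r^2\le C_1k$.

Let $s=\lceil C_2k\rceil$. If $s\le D$ and $\gamma\xi_s\le1$, then (10) gives $\sum w_r^2e_r^2\ge cs/4$, which is impossible for large $C_2$. So either $D<s$ or $\gamma^{-1}<\xi_s$. In both cases Lemma 1 gives

$$\Omega\le C\min(k,D)^4.\tag{11}$$

Put $\omega=\min(\Omega,\Omega^{1/4})$. For $r\le\min(k,D)$ we have $w_r\ge(1+Cr^4/\Omega)^{-1}$. It follows that

$$\sum_{r\le k}w_re_r^2\ge c\omega.\tag{12}$$

Indeed, if $\Omega\le1$, the term $r=1$ suffices. If $\Omega>1$, use the first $\lfloor\min(k,D,\Omega^{1/4})\rfloor$ terms together with (10) and (11).

By (9) and (11),

$$\sum w_ra_r^2\le\Omega N^2\le Ck^3\omega N^2\le CA^{-8}k^{-1/2}\omega.\tag{13}$$

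The sequence $w_r\sqrt{\xi_r}$ is unimodal. Since $w_r\le1\le\xi_r$, it is bounded by $\min(\Omega,\Omega^{1/2})\le Ck\omega$. Summation by parts and (10) give

$$\Big|\sum w_ra_re_r\Big|\le Ck\omega N\le CA^{-4}k^{-1/2}\omega.\tag{14}$$

*Step 5: the coupling.* Let $\tau=\eta/(2\sqrt k)$. Regarding each $\phi_r$ as its centered vector of values, define

$$Y'=\mu+\ell+\varepsilon+n^{-1/2}\Big(a_0\phi_0+\tau\sum_{r\le k}e_r\phi_r\Big).$$

Its coordinates satisfy $y_0'=y_0$ and $y_r'-y_r=\tau e_rI(r\le k)-a_r$ for $r\ge1$. Using $e_r(a_r+e_r)\ge(e_r^2-a_r^2)/2$, we obtain

$$\nu\sum(y_r'-y_r)b_r\ge\frac\tau2\sum_{r\le k}w_re_r^2-2\sum w_ra_r^2-\Big|\sum w_ra_re_r\Big|.$$

By (12)–(14), the right side is positive once $A$ is large enough.

Let $g$ be any linear function with finite penalty, and set the other components to zero. Then

$$Q(\hat g;Y')-Q(g;Y')=Q(\hat g;Y)-Q(g;Y)-\frac2n\sum(y_r'-y_r)b_r<0.$$

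The estimator computed from $Y'$ therefore cannot have the structure of $(\ell,0,\dots,0)$.

Given the design, $Y'$ is Gaussian. Its Kullback–Leibler divergence from the law of the responses under $P_0$ is at most

$$\frac{a_0^2}{2\sigma^2}+\frac k2\{(1+\tau)^2-1-2\log(1+\tau)\}\le o(1)+k\tau^2=o(1)+\frac{\eta^2}4.$$

By Pinsker's inequality, the total variation distance is at most $\eta/2$. The events excluded in Steps 1 and 2 have total probability at most $\eta/2+o(1)$. Hence the $P_1$-probability in the theorem is at most $P_0(\text{incorrect structure})+\eta+o(1)$. ∎

*The testing bound in Remark 1.* Take $m=\lceil An^{2/9}\rceil$ and give the bumps $\psi_v$ independent uniform signs. Put $u_v=c_0^2m^{-4}\sum_i\psi_v(X_{i1})^2/\sigma^2$. Given the design, the $\chi^2$ divergence of this mixture from $P_0$ is

$$\prod_v\cosh u_v-1\le\exp\Big(\tfrac12\sum_vu_v^2\Big)-1.$$

Since $E\sum_vu_v^2\le Cn^2m^{-9}\le CA^{-9}$, no test separates the two laws when $A$ is large.

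### Preliminaries for Theorems 2–4

Now $K=\lceil n^{1/3}\rceil$, and we put $k=n^{1/5}$ when the weights are given by (5). Let $\Gamma$ be the empirical Gram matrix of all the $\phi_{jr}$. Its diagonal blocks are identity matrices.

**Lemma 2.** *With probability tending to one:*

*(a) $cI\le\Gamma\le pI$ and $\|\Gamma-I\|_F\le C$;*

*(b) for every unit vector $x$, we can write $(\Gamma-I)x=v+v'$, where $\sum\xi_{jr}v_{jr}^2\le Cn^{1/3}$ and $\|v'\|\le Cn^{-1/6}\log n$.*

*Proof.* For each covariate, choose a basis of $S_K$ that is centered and orthonormal under the design distribution. Let $\pi_j$ and $\pi_{jj'}$ denote the marginal densities.

For $j\ne j'$, the ratio $\pi_{jj'}/(\pi_j\pi_{j'})$ is bounded. By Bessel's inequality, the population cross-covariance matrix has bounded Frobenius norm. Boundedness of the ratio also shows that each empirical entry has mean squared error at most $C/n$. The error matrix therefore has Frobenius norm $O_p(K/\sqrt n)=O_p(n^{-1/6})$.

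By (A1), $\operatorname{Var}(\sum g_j)\ge c\sum\|g_j\|^2$. Together with (7), these facts give, uniformly over additive splines,

$$\Big\|\sum g_j\Big\|_n^2=\{1+o_p(1)\}\operatorname{Var}\Big(\sum g_j\Big).\tag{15}$$

By (7), the changes of basis to the $\phi_{jr}$ have bounded norms and bounded inverses. This proves (a), the bound $\Gamma\le pI$ being the Cauchy–Schwarz inequality.

For (b), it suffices to consider a spline $g$ of covariate $j$ with $\|g\|_n\le1$, and one other covariate $j'$. By (A1) and (A4), the function $u(t)=E\{g(X_{1j})\mid X_{1j'}=t\}$ is bounded and Lipschitz, uniformly in $g$. Mollify it at scale $n^{-1/6}$ and take its natural cubic spline interpolant. This gives $\bar u\in S_K$ with $\|u-\bar u\|\le Cn^{-1/6}$ and $\|\bar u''\|\le Cn^{1/6}$.

For any spline $s$ of covariate $j'$,

$$\langle g-\bar u,s\rangle_n=\{\langle g,s\rangle_n-\operatorname{Cov}(g,s)\}+\operatorname{Cov}(u-\bar u,s)+\{\operatorname{Cov}(\bar u,s)-\langle\bar u,s\rangle_n\}.$$

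By the Frobenius bound, the choice of $\bar u$, and (6), each term is at most $Cn^{-1/6}(\log n)\|s\|_n$ in absolute value. Take the coordinates of $\bar u$ as block $j'$ of $v$. ∎

Condition on a design for which Lemmas 1 and 2 hold. All bounds below are uniform in $f$ satisfying (A3).

Let $f_j^K$ be the natural cubic spline interpolating $f_j$ at the knots. Interpolation preserves linear functions, and both $f_j^K$ and $f_j-f_j^K$ have curvature at most $R$. The difference vanishes at the knots, so its norm is at most $RK^{-2}$ and that of its derivative is at most $RK^{-1}$. By (6),

$$\|f_j-f_j^K\|+\|f_j-f_j^K\|_n\le CK^{-2}.\tag{16}$$

Put $\theta_{jr}=\sqrt n\langle f_j^K,\phi_{jr}\rangle_n$ and $z_{jr}=\sqrt n\langle Y,\phi_{jr}\rangle_n$. Then

$$z=\Gamma\theta+\zeta+o(1),\qquad\zeta\sim N(0,\sigma^2\Gamma),$$

where the remainder is nonrandom given the design and tends to zero in Euclidean norm.

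Let $\Lambda=\operatorname{diag}(\lambda_{jr})$, with $\lambda_{j0}=0$, and let $W=(I+\Lambda)^{-1}$. Each covariate has a *linear block* ($r=0$) and a *nonlinear block* ($r\ge1$). A *model* is a union of blocks that contains the linear block of a covariate whenever it contains the nonlinear one. Subscripts denote restriction to such sets of coordinates.

Both choices of weights satisfy $\lambda_{jr}\le k^{-4}\xi_{jr}$. For every nonempty union $J$ of blocks, Lemma 1 then gives

$$\theta^T\Lambda\theta\le Cnk^{-4}\le Ck,\qquad c\le\|W_J\|_F\le C\sqrt k.\tag{17}$$

For (5), the last bound uses

$$\sum_rw_{jr}^2\le\sum_r(1+k^{-4}\xi_{jr})^{-2}+n^{-1/45}\sum_r(1+n^{-8/9}\xi_{jr})^{-2}\le C(k+n^{-1/45}n^{2/9})\le Ck.$$

Write $A_M=\Gamma_M+\Lambda_M$. The estimator selects a model minimizing

$$\operatorname{crit}(M)=-z_M^TA_M^{-1}z_M+\sigma^2\sum_{\text{blocks }J\subset M}\big(\operatorname{tr}W_J+L\|W_J\|_F\big),$$

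and its scaled coefficients are $A_M^{-1}z_M$. Its structure is exactly the selected model, since otherwise a smaller model would have a smaller criterion.

The next lemma shows that the smoothing bias in one block has a negligible effect on the others.

**Lemma 3.** *For any model $M$, let $d=A_M^{-1}\Lambda_M\theta_M$. Then $\|d\|^2\le Ck$, the linear coordinates of $d$ are $o(1)$, and $\|\Gamma_{JM}d\|=o(1)$ whenever $J\cap M=\emptyset$.*

*Proof.* The vector $\theta_M-d$ minimizes $(x-\theta_M)^T\Gamma_M(x-\theta_M)+x^T\Lambda_Mx$. Comparison with $x=\theta_M$ gives

$$d^T\Gamma_Md+\|\Lambda_M^{1/2}(\theta_M-d)\|^2\le Ck.$$

Let $\tilde d=\Gamma_Md=\Lambda_M(\theta_M-d)$, extended by zeros outside $M$. For a unit vector $x$, Lemma 2(b) yields

$$|x^T(\Gamma-I)\tilde d|\le C\sqrt k\,(\|\Lambda^{1/2}v\|+\|v'\|)\le C\sqrt k\,(k^{-2}n^{1/6}+n^{-1/6}\log n)=o(1).$$

Hence $(\Gamma-I)\tilde d=o(1)$, and $d-\tilde d_M=-\Gamma_M^{-1}(\Gamma_M-I)\tilde d_M=o(1)$. The remaining claims follow because $\tilde d$ vanishes on the linear coordinates and on $J$. ∎

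**Lemma 4.** *Let $M$ and $M\cup J$ be models, with $J$ nonempty and disjoint from $M$. Suppose $\theta$ is supported on $M\cup J$, and put $\kappa=\|W_J\|_F$. For a sufficiently large constant $C_0$, each of the following holds with probability at least $1-C/L$.*

*(a) If $\theta_J=0$, then $\operatorname{crit}(M)<\operatorname{crit}(M\cup J)$.*

*(b) If $\theta_J\ne0$ and*

$$\frac{\|\theta_J\|^4}{\|\theta_J\|^2+\theta_J^T\Lambda_J\theta_J}\ge C_0L\kappa,\tag{18}$$

*then $\operatorname{crit}(M\cup J)<\operatorname{crit}(M)$.*

*Proof.* Set

$$H=\Gamma_J-\Gamma_{JM}A_M^{-1}\Gamma_{MJ},\qquad T=H+\Lambda_J,\qquad\tilde z=z_J-\Gamma_{JM}A_M^{-1}z_M.$$

Block inversion gives

$$\operatorname{crit}(M)-\operatorname{crit}(M\cup J)=G-\sigma^2\operatorname{tr}W_J-\sigma^2L\kappa',$$

where $G=\tilde z^TT^{-1}\tilde z$ and $\kappa\le\kappa'\le\sqrt{2p}\,\kappa$.

Since $A_M\ge\Gamma_M$, Lemma 2(a) gives $cI\le H\le pI$ and $\|H-I\|_F\le C$. Thus $T^{-1}\le CW_J$ and $\|T^{-1}\|_F\le C\kappa$. By Lemma 3,

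$$E\tilde z=H\theta_J+\Gamma_{JM}d+o(1)=H\theta_J+o(1).$$

The covariance matrix of $\tilde z$ is $\sigma^2U$, where

$$U=\Gamma_J-2\Gamma_{JM}A_M^{-1}\Gamma_{MJ}+\Gamma_{JM}A_M^{-1}\Gamma_MA_M^{-1}\Gamma_{MJ}.$$

Lemma 2(a) also gives $\|U-I\|_F\le C$. Using $T^{-1}-W_J=-T^{-1}(H-I)W_J$, we obtain $|\operatorname{tr}(T^{-1}U)-\operatorname{tr}W_J|\le C\kappa$.

Put $s=\|T^{-1/2}E\tilde z\|^2$. The mean and variance formulas for Gaussian quadratic forms now give

$$E(G-\sigma^2\operatorname{tr}W_J-s)^2\le C(\kappa^2+s).$$

In case (a), $s=o(1)$, and Chebyshev's inequality bounds the failure probability by $C/L^2$.

In case (b), the Cauchy–Schwarz inequality gives

$$\|T^{-1/2}H\theta_J\|^2\ge\frac{(\theta_J^TH\theta_J)^2}{\theta_J^TT\theta_J}\ge cC_0L\kappa.$$

For large $C_0$ this implies $s\ge2\sigma^2L\kappa'$. The failure probability is then at most $C(\kappa^2+s)/s^2\le C/L$. ∎

### Proof of Theorems 2 and 3

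There are only $3^p$ models, so union bounds over models affect only the constants.

For (a), fix $M$ and let $J$ be its complement. If $\|\theta_J\|^2\ge C'Lk$ with $C'$ large, then (17) implies (18). With probability at least $1-C/L$, the full model beats every such $M$. For the remaining models,

$$A_M^{-1}z_M-\theta_M=-d+A_M^{-1}\Gamma_{MJ}\theta_J+A_M^{-1}\zeta_M+o(1).$$

The nonrandom terms have squared norm at most $CLk$. Since $A_M^{-1}\le CW_M$, (17) gives $E\|A_M^{-1}\zeta_M\|^2\le Ck$. Markov's inequality, (7) and (16) prove (a).

For (b), let $M_0$ be the true model, which supports $\theta$. Write $C_*$ for the constant in the separation condition. We verify (18) for every nonempty set $J=M_0\setminus M$, with $C_*$ large. Put $x=\|\theta_J\|^2$.

Suppose $J$ contains only linear blocks. These belong to nonzero linear components, so $x\ge cC_*^2L$. Also $\Lambda_J=0$ and $\kappa\le\sqrt p$, and (18) follows.

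Suppose $J$ contains a nonlinear block, and let $\rho$ be the assumed lower bound on nonlinearity. Since $K^{-2}=o(\rho)$, (7) and (16) give $x\ge cn\rho^2$. Recall that $\kappa\le C\sqrt k$.

- For weights (4), the left side of (18) is at least $c\min(x,x^2k^4/n)$. We have $n\rho_k^2\ge\sqrt k$ and $(n\rho_k^2)^2k^4/n=\sqrt k$. The left side is therefore at least $cC_*^2L\sqrt k$.
- For weights (5), we have $x\ge cC_*^2Ln^{1/9}$ and $\theta_J^T\Lambda_J\theta_J\le n^{1/90}(x+Cn^{1/9})$. The left side of (18) is at least $cxn^{-1/90}\ge cC_*^2Ln^{1/10}=cC_*^2L\sqrt k$.

Thus (18) holds in every case. By Lemma 4, with probability at least $1-C/L$, every $M\ne M_0$ satisfies

$$\operatorname{crit}(M)\ge\operatorname{crit}(M\cup M_0)\ge\operatorname{crit}(M_0),$$

with at least one strict inequality. ∎

### Proof of Theorem 4

A fixed $f$ satisfies the separation condition for large $n$, so $M=M_0$ is selected with probability tending to one. We compare the estimator with the unpenalized fit $\Gamma_M^{-1}z_M$.

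Let $u$ be the unit vector of a linear coordinate, and put $x=\Gamma_M^{-1}u$. Then $x=u-(\Gamma_M-I)x$. By Lemma 2(b), $x=u-v-v'$ with $\|\Lambda_M^{1/2}v\|+\|v'\|=o(1)$. The matrices $A_M^{-1}\Lambda_M^{1/2}$ and $A_M^{-1}\Lambda_M=I-A_M^{-1}\Gamma_M$ have bounded norms, and $\Lambda_Mu=0$. Hence

$$(\Gamma_M^{-1}-A_M^{-1})u=A_M^{-1}\Lambda_Mx=o(1).$$

Together with Lemma 3, this gives

$$u^T(\Gamma_M^{-1}-A_M^{-1})z_M=u^Td+o_p(1)=o_p(1).$$

The two slope estimators therefore differ by $o_p(n^{-1/2})$.

Given the design, $\sqrt n$ times the error of the unpenalized slopes is Gaussian, with mean $o(1)$ and covariance $\sigma^2\Sigma_n^{-1}$. Here $\Sigma_n$ is the empirical covariance matrix of the linear covariates after regression on the splines of the nonlinear ones. By (15) and the $L_2$ approximation property of splines, $\Sigma_n\to\Sigma$ in probability. Assumption (A1) makes $\Sigma$ positive definite, and the result follows. ∎
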